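# The deterministic complexity of bound constrained convex quadratic programming with an equality constrained phase

Claude

*Autonomous unpublished manuscript*

Active set methods obtain second-order information by solving equality constrained quadratic programs (EQPs). This paper determines, up to logarithmic factors, how many such solves a deterministic method needs in the worst case to minimize a strictly convex quadratic with $n$ non-negative variables and condition number $\kappa$. The Hessian $W$ is accessible only through linear systems with matrices $W+D$, where $D$ is diagonal with entries in $[0,\infty]$. Arithmetic is exact and all other computation is free. With unregularized EQP solves the answer is $\min\{n,\sqrt\kappa\}$, the same as with matrix–vector products alone. If each $D$ may take a fixed number $q$ of distinct values, the answer is $\min\{n,\sqrt\kappa,\sqrt n\,(\kappa/n)^{1/(4q-2)}\}$. In particular, for $n\le\kappa\le n^4$, EQP solves with primal and dual regularization have complexity $n^{1/3}\kappa^{1/6}$, and a new method attains this bound.

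*Keywords:* quadratic programming; active set methods; sequential quadratic programming; oracle complexity.

## 1. Introduction

Many methods for constrained optimization alternate between two tasks. An inexpensive model predicts the active constraints, and an equality constrained quadratic program (EQP) with the exact Hessian is then solved on the predicted working set. Examples are the method of Moré & Toraldo (1991), the primal–dual active set strategy (Hintermüller *et al.*, 2002) and the SQP+ algorithm of Morales *et al.* (2012). The last authors introduce the EQP phase partly as a remedy for ill conditioning, and they ask how much it adds to a method that lacks it. They give a local convergence theorem and favourable numerical evidence.

We study the global, worst-case form of this question for the problem

$$\min_x\ f(x)=\tfrac12x^TWx+c^Tx\quad\text{subject to }x\ge0,\qquad I\preceq W\preceq\kappa I,\tag{1.1}$$

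where $x\in\mathbb R^n$. An EQP is a linear system with matrix $W+D$, where the diagonal of $D$ is $\infty$ on the working set and $0$ elsewhere. Stabilized methods (Wright, 1998; Gill & Robinson, 2013) replace $0$ and $\infty$ by two finite numbers. Interior point methods allow all diagonal entries to differ.

We count the systems that a deterministic method must solve when it has no other access to $W$. The results are as follows, with logarithmic factors omitted and $q$ fixed.

| Diagonal of $D$ | Number of solves | Value at $\kappa=n^2$ |
|---|---|---|
| $0$ and $\infty$ | $\min\{n,\sqrt\kappa\}$ | $n$ |
| any two values | $\min\{n,\sqrt\kappa,\,n^{1/3}\kappa^{1/6}\}$ | $n^{2/3}$ |
| any $q$ values | $\min\{n,\sqrt\kappa,\,\sqrt n(\kappa/n)^{1/(4q-2)}\}$ | $n^{q/(2q-1)}$ |

Every entry is both a lower and an upper bound. The first row says that, in the worst case, an unregularized EQP phase is essentially no better than accelerated gradient projection. This holds for every deterministic choice of working sets, quasi-Newton matrices and line searches. It also separates all such methods from interior point methods, which need about $\sqrt n$ solves (Monteiro & Adler, 1989).

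The second row says that a regularized EQP phase gives a polynomial gain throughout the range $n\ll\kappa\ll n^4$. Using a two-valued matrix to precondition a short-step interior point method does not show this. The standard estimates then give $\sqrt n\,\kappa^{1/4}$ solves, which is never less than $\min\{n,\sqrt\kappa\}$.

Earlier lower bounds are mainly of two kinds. Bounds on the number of matrix–vector products go back to Nemirovski & Yudin (1983) and now cover randomized methods (Braverman *et al.*, 2020; Dereziński *et al.*, 2026). Their hard instances are unconstrained, so one EQP solves them. The other kind restricts the path that the iterates may follow; see De Loera *et al.* (2020) and Disser & Mosis (2025) for active set methods, and Todd & Ye (1996) and Allamigeon *et al.* (2022) for interior point methods. We restrict only the information that a method receives. Upper bounds on the number of solves with unrestricted diagonal weights have been improved for linear programs of low rank (Lee & Sidford, 2019) and for M-matrices (Vladu, 2025).

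The remainder of the paper has five sections. Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 presents a subspace iteration, which is used in Section 5 to prove the upper bound. Section 6 contains some final remarks.

## 2. The EQP model

Throughout, $n\ge2$, $\kappa\ge36$ and $0<\epsilon\le1/2$. Norms are Euclidean or spectral, $e_l$ is a coordinate vector, and $x_*$ solves (1.1). The positive constants $c_0$ and $C$, and those hidden by $O(\cdot)$, are absolute.

A method is given $n,\kappa,c$ and $\epsilon$. A *query* consists of $D=\operatorname{diag}(d)$, with $d\in[0,\infty]^n$, and a vector $b$. The answer is the pair $(x,Wx)$, where $x$ is the unique solution of

$$(Wx)_l+d_lx_l=b_l\ \text{ if }d_l<\infty,\qquad x_l=b_l\ \text{ if }d_l=\infty.\tag{2.1}$$

Each query, and the output, may be an arbitrary function of the data and the earlier answers. The output $\hat x$ must satisfy

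$$\hat x\ge0,\qquad f(\hat x)-f(x_*)\le\epsilon\,\bigl(f(0)-f(x_*)\bigr).\tag{2.2}$$

Let $N_q$ be the least number of queries that suffices for all instances of (1.1) when each $d$ has at most $q$ distinct entries. These entries may change from one query to the next. Let $N_{\rm ws}$ be the corresponding number when each query is either a working set solve, $d\in\{0,\infty\}^n$, or has constant $d$.

A product with $W$ is the query with all $d_l=\infty$, so it belongs to every class. With $n$ products we learn $W$. With $k$ products, accelerated gradient projection achieves (2.2) with $\epsilon=2(1-\kappa^{-1/2})^k$ (Beck, 2017, Theorem 10.42). Hence

$$N_{\rm ws},\ N_q\ \le\ \min\{n,\ \lceil\sqrt\kappa\,\log(2/\epsilon)\rceil\}.\tag{2.3}$$

When SQP+ is applied to (1.1), its inequality constrained phase involves only the approximation $B_k$ and requires no query. The product of $W$ with the resulting step is one query, and the EQP is a second. These answers determine the multipliers, all function values along the search path and the next gradient. Projecting the EQP step onto the feasible region costs one more product. The model therefore covers SQP+ with any $B_k$ built deterministically from past information, including the BFGS matrix.

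If $A$ consists of the rows of $I$ in the working set, a stabilized EQP has the matrix

$$\begin{bmatrix}W+\delta_1I&A^T\\A&-\delta_2I\end{bmatrix}.$$

Eliminating the multipliers gives $W+D$ with the two values $\delta_1$ and $\delta_1+1/\delta_2$. This is the case $q=2$.

## 3. Lower bounds

We construct the Hessian while the method runs, in the manner of Nemirovski & Yudin (1983). The variables are given several different scales, so that no admissible $D$ fits them all. The resulting mismatch allows us to give answers that are dominated by a few components.

Fix a class of admissible queries and a positive matrix $G=\operatorname{diag}(g)$. For a subspace $L\subset\mathbb R^n$, let $W_L$ have eigenvalue $1$ on $GL$ and eigenvalue $\kappa$ on its orthogonal complement $G^{-1}L^\perp$. For any $\theta>0$ we can write

$$x=G\bar\xi+\theta^{-1}G^{-1}\bar\eta,\qquad W_Lx=G\bar\xi+\kappa\theta^{-1}G^{-1}\bar\eta,\qquad\bar\xi\in L,\ \ \bar\eta\in L^\perp.\tag{3.1}$$

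The query (2.1) then becomes

$$\bar\xi+M\bar\eta=\bar b,\qquad M=\operatorname{diag}\Bigl(\frac{\omega_l}{\theta g_l^2}\Bigr),\qquad\omega_l=\frac{\kappa+d_l}{1+d_l}.\tag{3.2}$$

Here $\omega_l=1$ if $d_l=\infty$, and $\bar b$ does not depend on $L$.

**ASSUMPTION 3.1** The numbers $\rho,R\ge1$ and the integer $k\ge0$ have the following properties.

(a) $g_1=1$, $R^{-1}\le g_l^2\le R$ for all $l$, and $300Rk\le\rho\sqrt\kappa$.

(b) For every admissible query and every set of at most $4k$ indices, there are disjoint sets $A,B\subset\{2,\dots,n\}$ that avoid this set, have at least $1100k(1+k/\rho)$ elements each, and satisfy $\omega_i/g_i^2\ge\rho^2\omega_j/g_j^2$ for all $i\in A$, $j\in B$.

We use the upper barrier argument of Batson *et al.* (2012) in the following form.

**LEMMA 3.2** Let $k\ge1$, and let the symmetric $k\times k$ matrix $Y$ and the number $u$ satisfy
$$Y\prec uI,\qquad\operatorname{tr}(uI-Y)^{-1}\le50k.\tag{3.3}$$
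Suppose that a family of more than $150k\beta$ vectors $z_l$ satisfies $\sum_lz_lz_l^T\preceq\beta I$. Then, for some $l$, (3.3) also holds for $Y+z_lz_l^T$ and $u+1/(100k)$.

*Proof.* Put $\delta=1/(100k)$ and $Z=((u+\delta)I-Y)^{-1}$. Comparing eigenvalues gives $\operatorname{tr}Z+\delta\operatorname{tr}Z^2\le\operatorname{tr}(uI-Y)^{-1}$. The numbers
$$z_l^TZz_l+z_l^TZ^2z_l/(\delta\operatorname{tr}Z^2)$$
sum to at most $150k\beta$, so one of them is less than $1$. For that vector $z$ we have $z^TZz<1$, and hence $Y+zz^T\prec(u+\delta)I$. By the Sherman–Morrison formula the new trace is
$$\operatorname{tr}Z+\frac{z^TZ^2z}{1-z^TZz}\le\operatorname{tr}Z+\delta\operatorname{tr}Z^2\le50k.\qquad\square$$

The next lemma contains the construction.

**LEMMA 3.3** Suppose that Assumption 3.1 holds, and fix $c$ and a deterministic method that makes $k$ admissible queries. There are orthogonal subspaces $V,U$ such that the method receives the same answers for all $W_L$ with $V\subset L\subset U^\perp$. Moreover, there are vectors $p,p'\ge0$ with

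$$p\perp V,\qquad p'\perp U,\qquad p_1=p'_1=1,\qquad\|p-e_1\|^2,\ \|p'-e_1\|^2\le50k/\rho.\tag{3.4}$$

*Proof.* After $t$ queries we shall have a partition of the indices into sets $F,S,S'$, with $1\in F$ and $|S|=|S'|=2t$. We shall also have orthogonal subspaces $V,U$ of dimension $2t$ and matrices $P,Q\in\mathbb R^{n\times F}$ such that:

- the rows of $P$ indexed by $F$ form the identity, and the same holds for $Q$;
- the rows of $P$ indexed by $S'$, and the rows of $Q$ indexed by $S$, vanish;
- $\operatorname{range}P\perp V$ and $\operatorname{range}Q\perp U$.

These properties imply $P^TQ=I$. Counting dimensions, we then obtain

$$U^\perp=V\oplus\operatorname{range}Q,\qquad V^\perp=U\oplus\operatorname{range}P.\tag{3.5}$$

Initially $V=U=\{0\}$ and $P=Q=I$. Vectors in $\mathbb R^F$ are extended by zero when necessary.

*A particular solution.* Consider query $t$. Take $A,B\subset F$ from Assumption 3.1(b). Choose $\theta$ in (3.2) so that $M_{ll}\ge\rho$ on $A$ and $M_{ll}\le1/\rho$ on $B$.

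For $v\in\mathbb R^F$, $a\in V$ and $a'\in U$ we have $(Qv+a)^T(Pv+a')=\|v\|^2$. Since $M\succ0$, the equation $(Qv+a)+M(Pv+a')=0$ forces $v$, $a'$ and $a$ to vanish. The unknowns have total dimension $n$, so we can solve

$$(\alpha Qv+a)+M(\alpha Pv+a')=\bar b\quad\text{with }\|v\|=1,\ \alpha\ge0.\tag{3.6}$$

If $\alpha=0$, the unit vector $v$ is arbitrary.

*The answer.* Let $Z_A$ be the space of vectors $w$ supported on $A$ such that
$$w\perp U,\qquad M^{-1}w\perp V,\qquad w\perp v,\qquad M^{-1}w\perp v,$$
and such that $w$ is orthogonal to the vectors $w$ chosen at earlier queries. Define $Z_B$ in the same way for vectors $w'$ supported on $B$, with the conditions $w'\perp V$, $Mw'\perp U$, $w'\perp v$, $Mw'\perp v$ and orthogonality to the earlier vectors $w'$. These spaces have codimension at most $5k$ in $\mathbb R^A$ and $\mathbb R^B$.

We specify below nonzero vectors $w\in Z_A$ and $w'\in Z_B$ of norm at most $1$. Given these, define $\lambda>0$ by $\lambda^2=w^TM^{-1}w+w'^TMw'\le2/\rho$, and put

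$$\xi^t=\lambda v+w-Mw',\qquad\eta^t=\lambda v+w'-M^{-1}w.$$

The orthogonality conditions and the disjointness of $A$ and $B$ give

$$(\xi^t)^T\eta^t=0,\qquad\|\xi^t-w\|^2,\ \|\eta^t-w'\|^2\le3/\rho,\qquad(\xi^t_1)^2,\ (\eta^t_1)^2\le2/\rho.\tag{3.7}$$

We answer by (3.1), using
$$\bar\xi=\alpha Qv+a+\frac\alpha\lambda(w-Mw'),\qquad\bar\eta=\alpha Pv+a'+\frac\alpha\lambda(w'-M^{-1}w).$$
By (3.6) this pair solves (3.2). A vector $h\in U^\perp$ supported on $F$ lies in $Qh+V$, by (3.5) and $P^Th=h$. The analogous statement holds for $V^\perp$. Therefore

$$\bar\xi\in(\alpha/\lambda)Q\xi^t+V,\qquad\bar\eta\in(\alpha/\lambda)P\eta^t+U.\tag{3.8}$$

*The choice of $w$ and $w'$.* Let $\Pi$ be the orthogonal projector onto $Z_A$. Call $l\in A$ good if $\|e_l-\Pi e_l\|\le1/10$ and $v_l^2\le1/200$. Since $\sum_{l\in A}\|e_l-\Pi e_l\|^2\le5k$, at most $500k+200$ indices fail this test. Thus at least $400k+1100k^2/\rho$ indices are good.

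Let $X_t$ be the $k\times n$ matrix whose row $s$ is $\xi^s$ for $s<t$ and zero otherwise. The earlier vectors $w$ are orthogonal, so (3.7) gives
$$\|X_t\|^2\le(1+\sqrt{3k/\rho})^2\le\beta:=2+6k/\rho.$$
Throughout the construction we maintain a pair $(Y,u)$ satisfying (3.3), starting from $(0,1/50)$. The number of good indices exceeds $150k\beta+1$. We can therefore apply Lemma 3.2 twice to the vectors $X_te_l$ and obtain two distinct good indices $i_t,j_t$.

Set $w=\Pi(e_{i_t}-e_{j_t})/\sqrt2$. Then $w_{i_t}$ and $-w_{j_t}$ are at least $0.8/\sqrt2$, while $\lambda|v_l|\le0.1$ at good indices. Hence

$$\xi^t_{i_t}\ge2/5,\qquad\xi^t_{j_t}\le-2/5.\tag{3.9}$$

We choose $i'_t,j'_t\in B$ and $w'$ in the same way, using the vectors $\eta^s$ and a second pair $(Y',u')$.

*The update.* We drop the index $t$. Move $i,j$ from $F$ to $S$, and $i',j'$ from $F$ to $S'$, and call the remaining set $F^+$. Choose $\zeta\ne0$ supported on $\{i',j'\}$ with $\zeta\perp\eta$. Choose $\zeta'\ne0$ supported on $\{i,j\}$ with $\zeta'\perp\xi$. Put
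$$V^+=V+Q\operatorname{span}\{\xi,\zeta\},\qquad U^+=U+P\operatorname{span}\{\eta,\zeta'\}.$$
The two spans are two-dimensional and mutually orthogonal. Thus $V^+\perp U^+$, and both dimensions increase by $2$.

For $l\in F^+$ let the columns of $P^+$ and $Q^+$ be
$$P\bigl(e_l-(\xi_l/\xi_i)e_i\bigr)\quad\text{and}\quad Q\bigl(e_l-(\eta_l/\eta_{i'})e_{i'}\bigr).$$
The first vector in parentheses is orthogonal to $\xi$ and $\zeta$, and the second to $\eta$ and $\zeta'$. Since $P^TQ=I$, the three listed properties are preserved. By (3.8), $\bar\xi\in V^+$ and $\bar\eta\in U^+$. The answer is therefore correct for every $L$ with $V^+\subset L\subset(U^+)^\perp$.

*The vectors $p$ and $p'$.* The final space $V$ is spanned by vectors supported on $S'$ and by vectors that agree with some $\xi^t$ outside $S'$. Hence a vector that vanishes on $S'$ and is orthogonal to $\xi^1,\dots,\xi^k$ is orthogonal to $V$. We seek it in the form
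$$p=e_1+\sum_{t=1}^k(\pi_t^+e_{i_t}+\pi_t^-e_{j_t}),\qquad\pi_t^\pm=\max\{\pm\pi_t,0\}.$$
Since $\xi^t$ vanishes at $i_s$ and $j_s$ for $s<t$, the conditions are

$$\pi_t^+\xi^t_{i_t}+\pi_t^-\xi^t_{j_t}=-\xi^t_1-\sum_{s>t}\bigl(\pi_s^+\xi^t_{i_s}+\pi_s^-\xi^t_{j_s}\bigr).\tag{3.10}$$

By (3.9), they can be solved for $t=k,k-1,\dots,1$.

The sums in (3.10) are the components of $E(\pi^+,\pi^-)$, where $E$ has the $2k$ columns $X_se_{i_s}$ and $X_se_{j_s}$. By construction $EE^T=Y\prec\frac1{25}I$. Taking norms in (3.10) and using (3.7) and (3.9), we obtain
$$\tfrac25\|\pi\|\le\sqrt{2k/\rho}+\tfrac15\|\pi\|.$$
Thus $\|p-e_1\|^2=\|\pi\|^2\le50k/\rho$. The construction of $p'$ is symmetric. $\square$

**LEMMA 3.4** Under Assumption 3.1, no deterministic method with at most $k$ admissible queries achieves (2.2) on all instances.

*Proof.* Take $c=-e_1$, add dummy queries if necessary, and apply Lemma 3.3. The method returns the same $\hat x$ for $L^+=V$ and for $L^-=V+\operatorname{span}\{p'\}$. Call the two objectives $f^+$ and $f^-$, and suppose that (2.2) holds for both. By (3.4) and Assumption 3.1(a),
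$$\|G^{-1}p\|^2,\ \|Gp'\|^2\ \le\ \Gamma:=1+50Rk/\rho\ \le\ \sqrt\kappa/3.$$

The vector $G^{-1}p$ is a non-negative eigenvector of $W_{L^+}$, with eigenvalue $\kappa$ and first component $1$. Hence $f^+(x)\ge\kappa x_1^2/(2\Gamma)-x_1$ for all $x\ge0$. Condition (2.2) implies $f^+(\hat x)\le0$, so $\hat x_1\le2\Gamma/\kappa$. It follows that $f^-(\hat x)\ge-2\Gamma/\kappa$.

The vector $Gp'$ is a non-negative eigenvector of $W_{L^-}$, with eigenvalue $1$ and first component $1$. Minimizing along it shows that the optimal value of $f^-$ is at most $-1/(2\Gamma)$. Thus (2.2) requires $f^-(\hat x)\le-1/(4\Gamma)$. Together these bounds give $\kappa\le8\Gamma^2\le8\kappa/9$, a contradiction. $\square$

We can now prove both lower bounds. Define

$$\nu_q=\min\bigl\{n,\ \sqrt\kappa,\ \sqrt n\,(\kappa/n)^{1/(4q-2)}\bigr\}.$$

The minimum equals $\sqrt\kappa$ for $\kappa\le n$, the third term for $n\le\kappa\le n^{2q}$, and $n$ for $\kappa\ge n^{2q}$.

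**THEOREM 3.5** In the deterministic model of Section 2,

(i) $N_{\rm ws}\ge c_0\min\{\sqrt\kappa,\ n/\log n\}$, and $N_{\rm ws}\ge c_0n$ if $\kappa\ge n^3$;

(ii) $N_q\ge c_0q^{-2}\nu_q$ for every $q\ge1$.

*Proof.* In each case we verify Assumption 3.1 for a value of $k$ that involves a small absolute constant $c_1$. Lemma 3.4 then shows that at least $k+1$ queries are needed. The assumption is trivial for $k=0$, so let $k\ge1$.

(i) Fix an integer $J\ge1$. Divide $\{2,\dots,n\}$ as evenly as possible into classes $0,\dots,J$, and put $g_l^2=\kappa^{i/J-1/2}$ on class $i$. Take
$$R=\sqrt\kappa,\qquad\rho=\kappa^{1/2-1/(2J)},\qquad k=\lfloor c_1\min\{\rho,n/J\}\rfloor.$$
Then (a) holds.

For an admissible query, $\omega$ is either constant or takes the values $1$ and $\kappa$. After the removal of $4k$ indices, retain in each class the indices that carry its most frequent value of $\omega$. At least $n/(8J)\ge1100k(1+k/\rho)$ indices remain in each class.

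If all classes have the same retained value, then $\omega_l/g_l^2$ differs by the factor $\kappa\ge\rho^2$ between classes $0$ and $J$. Otherwise two adjacent classes have different values, and between them it differs by a factor of at least $\kappa^{1-1/J}=\rho^2$. This proves (b). Now take $J=3$ if $\kappa\ge n^3$, and $J=\lceil\log\kappa\rceil$ otherwise.

(ii) Put $\rho=\min\{n,\max\{1,(\kappa/n)^{1/(2q-1)}\}\}$. Use classes $0,\dots,q$, with $g_l^2=\rho^{2i-q}$ on class $i$, and take $R=\rho^q$ and $k=\lfloor c_1q^{-2}\nu_q\rfloor$. In each of the three ranges of $\kappa$ we have
$$\nu_q\le\sqrt{n\rho}\le n,\qquad\rho^{q-1}\nu_q\le\sqrt\kappa.$$
The last inequality gives (a).

After the removal of $4k$ indices, the most frequent value of $\omega$ in each class occurs at least $n/(4q^2)\ge1100k(1+k/\rho)$ times. There are $q+1$ classes and at most $q$ values, so two classes share their most frequent value. Their values of $g_l^2$ differ by a factor of at least $\rho^2$, which proves (b). $\square$

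Consider SQP+ started at the origin, with unregularized EQP steps and any rule for $B_k$ allowed in Section 2. By part (i), it needs $\Omega(n)$ iterations to halve the initial error on some problem with $\kappa=n^3$. This is so whether the EQP step is contracted or projected.

## 4. A subspace iteration with regularized EQP steps

The method of Section 5 generates unconstrained subproblems of the form

$$\min_x\ \phi(x)=\tfrac12x^TWx+\sum_l\psi_l(x_l),\tag{4.1}$$

in which the functions $\psi_l$ are known. Symbols introduced in Section 3 are now free for other uses, except for $\nu_q$.

**ASSUMPTION 4.1** We have $n\le\kappa$, and there are known numbers $\rho,\sigma\ge1$ and $\omega>0$ such that, for every $l$:

(a) $\psi_l$ is twice continuously differentiable and $\sigma\le\psi_l''\le2\rho^{2q}\sigma\le2\kappa$;

(b) the function $(\omega/\psi_l'')^{1/2}$ has Lipschitz constant $1$.

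Let $x^0$ be a starting point for which $Wx^0$ is known, and put $k_l=\psi_l''(x^0_l)$. Let $d_l$ be the largest of the $q$ numbers $\sigma,\sigma\rho^2,\dots,\sigma\rho^{2q-2}$ that does not exceed $k_l$. Define
$$M=W+D,\qquad\|p\|_M^2=p^TMp,\qquad a_l(x)=(k_l/\omega)^{1/2}(x_l-x^0_l).$$
Assumption 4.1 gives

$$d_l\le k_l\le2\rho^2d_l,\qquad\text{and}\qquad k_l/4\le\psi_l''(x_l)\le4k_l\ \text{ if }|a_l(x)|\le1/2.\tag{4.2}$$

The iteration has two phases. The first minimizes $\phi$ over an affine subspace on which $W$ is already known, and the second enlarges the subspace by one solve with $M$. Variables whose curvature is no longer represented by $M$ are collected in a set $S$ and treated individually.

The subspace minimization follows the conjugate gradient method of Nemirovski & Yudin (1983). The individual treatment of a few variables is related to the partial updates of Karmarkar (1984), and preconditioned iterations within path following were used by Nesterov & Nemirovsky (1991).

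**Algorithm I**

Initial data: $x^0$, $\mathcal V=\{0\}$, $S=\emptyset$, $r=0$ and $T=\lceil1536\rho\rceil$. No index is marked.

For $t=0,1,\dots$

1. Let $x^t$ minimize $\phi$ over $x^0+\mathcal V$, and put $g^t=\nabla\phi(x^t)$. If $\|g^t\|^2\le\omega$, return $x^t$.
2. If some $l\notin S$ is marked or satisfies $|a_l(x^t)|>1/4$, add one such $l$ to $S$, add $M^{-1}e_l$ to $\mathcal V$, and start the next iteration.
3. Otherwise add $p^t=M^{-1}g^t$ to $\mathcal V$. Call the step *short* if $\|p^t\|_M^2\le\rho^2\omega$, and *long* otherwise.
4. After a short step, replace $r$ by $r+p^t$ and mark every $l$ with $d_lr_l^2>\rho^2\omega$. After every $T$th short step, then reset $r=0$.

Each iteration before the last makes one query. It enlarges either $S$ or $\mathcal V$, so there are at most $2n$ queries.

In the analysis we take $\omega=1$, which is achieved by replacing $\phi(x)$ with $\phi(\sqrt\omega\,x)/\omega$. Let $\bar x$ minimize $\phi$, and put $m=(\phi(x^0)-\phi(\bar x))/\omega$. The short steps between two resets of $r$ form a *block*.

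Step 1 makes $g^t$ orthogonal to the current $\mathcal V$. Consequently,

$$p^t_l=0\ \text{ for all $l$ in the current set }S,\qquad(p^s)^TMp^t=0\ \text{ for }s<t.\tag{4.3}$$

We also use the Bregman distance $\beta(x,x')=\phi(x)-\phi(x')-\nabla\phi(x')^T(x-x')$. Taylor's formula and (4.2) give

$$\beta(x,x')\ge\tfrac12(x-x')^TW(x-x')+\tfrac14\sum_l\int_{I_l}|a_l(x)-s|\,ds,\tag{4.4}$$

where $I_l$ is the part of $[-\frac12,\frac12]$ that lies between $a_l(x)$ and $a_l(x')$.

**LEMMA 4.2** A short step decreases $\phi$ by at least $\|p^t\|_M^2/(16\rho^2)$. There are at most $16m$ long steps, and $|S|=O(m\log^2\kappa)$ throughout.

*Proof.* Consider Step 3, and write $p=p^t$. Only variables outside $S$ move along $p$, and they satisfy $|a_l(x^t)|\le1/4$. A step $-\alpha p$ changes each $a_l$ by at most $\sqrt2\,\alpha\rho\|p\|_M$. If $\alpha\rho\|p\|_M\le1/8$, then (4.2) therefore yields
$$\phi(x^{t+1})\le\phi(x^t-\alpha p)\le\phi(x^t)-\alpha\|p\|_M^2+4\alpha^2\rho^2\|p\|_M^2.$$
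For a short step take $\alpha=1/(8\rho^2)$. For a long step take $\alpha=1/(8\rho\|p\|_M)$, which gives a decrease of at least $1/16$. This proves the first two statements.

A marked index enters $S$ before Step 3 is next executed. By (4.3), its component of $r$ then stays fixed until the reset. For any block, complete or not, the final $r$ satisfies

$$\sum_ld_lr_l^2\le\|r\|_M^2=\sum_{t\text{ in the block}}\|p^t\|_M^2\le16\rho^2\,\delta,\tag{4.5}$$

where $\delta$ is the decrease of $\phi$ over the steps of the block. Thus at most $16\delta$ indices are marked in the block, and at most $16m$ are marked in all.

It remains to count the indices with $|a_l(x^t)|>1/4$ for some $t$. Let $\hat a^t$ be the projection of $a(x^t)$ onto $[-\frac12,\frac12]^n$. For $s<t$ we have $(g^t)^T(x^s-x^t)=0$, so (4.4) gives

$$\|\hat a^s-\hat a^t\|^2\le8\beta(x^s,x^t)=8\bigl(\phi(x^s)-\phi(x^t)\bigr).\tag{4.6}$$

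We now use the dyadic argument of the Rademacher–Menshov inequality. Put $K=\lceil\log_2(2n+1)\rceil$. Every interval $[0,t]$ is a concatenation of at most $K$ intervals of the form $[i2^j,(i+1)2^j]$ with $j<K$. Since $\hat a^0=0$, the Cauchy–Schwarz inequality gives
$$\max_t\,(\hat a^t_l)^2\le K\sum_{j<K}\sum_i\bigl(\hat a_l^{(i+1)2^j}-\hat a_l^{i2^j}\bigr)^2.$$
Sum over $l$ and apply (4.6). For each $j$ the bounds telescope, so $\sum_l\max_t(\hat a_l^t)^2\le8mK^2$. Hence there are at most $128mK^2$ such indices. $\square$

The function $\phi$ need not be strongly convex in the $M$-norm with a useful constant, because the curvature at $\bar x$ can be far below $d_l$. The marking rule deals with this difficulty. Call $l$ *far* if $|a_l(\bar x)|>1/2$, and *near* otherwise. With $S_t$ denoting the set $S$ at the start of iteration $t$, put
$$\mu_t=\sum_{l\text{ far},\ l\notin S_t}|a_l(\bar x)|,\qquad\Pi_t=\phi(x^t)-\phi(\bar x)+\mu_t.$$
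The sequence $\Pi_t$ is nonincreasing.

**LEMMA 4.3** Every complete block reduces $\Pi_t$ by a factor of at least $2$.

*Proof.* Let $s$ and $s'$ be the first and last steps of the block, and let $t$ be any of its steps. For a far index $l\notin S_t$ we have $|a_l(x^t)|\le1/4$. Its term in the bound (4.4) for $\beta(\bar x,x^t)$ is therefore at least
$$\tfrac14\int_{1/4}^{1/2}\bigl(|a_l(\bar x)|-u\bigr)\,du\ \ge\ |a_l(\bar x)|/64.$$
With $w=x^s-\bar x$, it follows that
$$(g^t)^Tw=(g^t)^T(x^t-\bar x)=\phi(x^t)-\phi(\bar x)+\beta(\bar x,x^t)\ge\Pi_{s'}/64.$$
Sum over the block, and let $r$ be its final value. By (4.3), $r$ vanishes on $S_s$, so

$$\frac{T\,\Pi_{s'}}{64}\le r^TMw=r^TWw+\sum_{l\notin S_s}d_lr_lw_l.\tag{4.7}$$

Put $\delta=\phi(x^s)-\phi(\bar x)=\beta(x^s,\bar x)$. By (4.4) and $d_l\le k_l$,
$$w^TWw+\sum_{l\text{ near},\ l\notin S_s}d_lw_l^2\le8\delta.$$
The Cauchy–Schwarz inequality and (4.5) show that $r^TWw$ and the near indices together contribute at most $\sqrt{128}\,\rho\delta$ to (4.7).

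For the far indices we use the marking rule. A short step changes $\sqrt{d_l}\,r_l$ by at most $\rho$, and this component is frozen once its modulus exceeds $\rho$. Hence $\sqrt{d_l}\,|r_l|\le2\rho$. For far $l\notin S_s$ we also have $\sqrt{d_l}\,|w_l|\le|a_l(\bar x)|+\frac14\le\frac32|a_l(\bar x)|$. These indices therefore contribute at most $3\rho\mu_s$.

Altogether $T\Pi_{s'}/64\le12\rho\,\Pi_s$, and the choice of $T$ gives $\Pi_{s'}\le\Pi_s/2$. $\square$

The main result of this section shows that the cost $\rho$ of the coarse diagonal and the cost $m$ of the nonlinearity are added rather than multiplied.

**THEOREM 4.4** Under Assumption 4.1, Algorithm I makes $O((\rho+m)\log^2\kappa)$ queries, each with at most $q$ diagonal values. Its output $x$ satisfies $\|\nabla\phi(x)\|^2\le\omega$ and $\phi(x)-\phi(\bar x)\le\omega$, and $Wx$ is known.

*Proof.* We have $I\preceq\nabla^2\phi\preceq3\kappa I$. The stopping test thus implies the bound on $\phi(x)$, and $Wx$ is a linear combination of known products.

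If $m>n$, the bound of $2n$ queries suffices. Otherwise $\|x^0-\bar x\|^2\le2m\le2n$, so $\Pi_0\le n+2n\sqrt\kappa$. The algorithm stops once $\Pi_t\le1/(6\kappa)$. By Lemma 4.3 there are $O(\log\kappa)$ blocks, and hence $O(\rho\log\kappa)$ short steps. Lemma 4.2 bounds the remaining queries. $\square$

## 5. A method that attains the lower bound

In view of (2.3), only the range $n\le\kappa\le n^{2q}$ remains. Define

$$\rho=(\kappa/n)^{1/(2q-1)},\qquad\gamma=\sqrt{\rho/n},\qquad\sigma=1/\gamma,\qquad\Lambda=\kappa\gamma,\qquad h=\gamma/8.$$

Then $1\le\rho\le n$, $1\le\sigma\le\Lambda\le\kappa$, $\Lambda/\sigma=\rho^{2q}$ and $\nu_q=\rho/\gamma$.

We combine a logarithmic barrier with the proximal method of multipliers of Rockafellar (1976). Pougkakiotis & Gondzio (2021) study another method based on this combination. Here the proximal terms shrink the range of curvatures from $\kappa$ to about $\rho^{2q}$. There will be about $1/\gamma$ outer iterations, with an average cost of about $\rho$ queries.

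We first normalize the data. Let $c^-=\max\{-c,0\}$. If $c^-=0$, then $x_*=0$. Otherwise we scale $c$ so that $\|c^-\|=1$. The identity $x_*^TWx_*=-c^Tx_*$ and the trial point $c^-/\kappa$ give

$$\|x_*\|\le1,\qquad f(0)-f(x_*)\ge1/(2\kappa).\tag{5.1}$$

Put $\bar c_l=\min\{c_l,\kappa\}$. Since $\|Wx_*\|\le\kappa$, the optimality conditions show that $x_*$ also solves (1.1) with $\bar c$ in place of $c$.

Let $\mathbf 1$ be the vector of ones, and let $c^0=\mathbf 1-W\mathbf 1$, so that $\|c^0-\bar c\|^2\le4n\kappa^2$. As in auxiliary path initializations (see, e.g., Vladu, 2025), the barrier parameter first increases and then decreases.

Starting from $\tau_0=1$, multiply $\tau_j$ by $1+h$, with $c^j=c^0$, until it first reaches a value $\bar\tau\ge4\kappa^2$. From then on divide it by $1+h$ and set $c^j=\bar c+(\tau_j/\bar\tau)(c^0-\bar c)$. Stop at the first $J$ with $\tau_J\le\epsilon/(C_1n\kappa^2)$, where $C_1$ is a sufficiently large absolute constant. This schedule satisfies

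$$|\tau_{j+1}-\tau_j|\le h\tau_{j+1},\quad\|c^{j+1}-c^j\|^2\le nh^2\tau_{j+1},\quad\|c^J-\bar c\|^2\le n\tau_J,\quad J=O\bigl(\gamma^{-1}\log(\kappa/\epsilon)\bigr).\tag{5.2}$$

Given $x^j$ and positive vectors $y^j,z^j$, define for $z>0$ and $\lambda\ge0$

$$\Phi(x,z)=\tfrac12x^TWx+(c^{j+1})^Tx+\tfrac\sigma2\|x-x^j\|^2+(y^j)^T(z-x)+\tfrac\Lambda2\|z-x\|^2-\tau_{j+1}\sum_l\log z_l,$$

$$\mathcal R(z)=\tau_{j+1}\sum_l\Bigl(\frac{z_l}{z^j_l}-1-\log\frac{z_l}{z^j_l}\Bigr),\qquad\phi_\lambda(x)=\min_{z>0}\bigl\{\Phi(x,z)+\lambda\mathcal R(z)\bigr\}.$$

**Algorithm II**

Initial data: $x^0=y^0=z^0=\mathbf 1$.

For $j=0,\dots,J-1$:

1. For $\lambda=2^{\lceil\log_2n\rceil},\dots,4,2,1,0$, apply Algorithm I to $\phi_\lambda$ with $\omega=(1+\lambda)\tau_{j+1}$. Start the first call at $x^j$ and each later call at the preceding output.
2. Let $x^{j+1}$ be the last output, let $z^{j+1}$ minimize $\Phi(x^{j+1},\cdot)$, and put $y^{j+1}_l=\tau_{j+1}/z^{j+1}_l$.

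Return $\hat x=\max\{0,\ x^J-(Wx^J+c)/\kappa\}$.

**LEMMA 5.1** Each $\phi_\lambda$ has the form (4.1) and satisfies Assumption 4.1.

*Proof.* Up to an affine function, and for some constant $b_l$,
$$\psi_l(t)=\tfrac\sigma2t^2+\min_{z>0}\bigl\{b_lz-\omega\log z+\tfrac\Lambda2(z-t)^2\bigr\}.$$
Let $z(t)$ be the minimizer and put $\theta=(z^2/\omega+1/\Lambda)^{-1}$. Differentiating the optimality condition gives $z'=\theta z^2/\omega$ and $\psi_l''=\sigma+\theta\in[\sigma,2\Lambda]$. This proves (a).

Moreover $\theta'=-2\theta^3z^3/\omega^2$ and $z^2\le\omega/\theta$. Hence $|\psi_l'''|\le2(\psi_l'')^{3/2}\omega^{-1/2}$, which is (b). $\square$

Put $u^j=x^j-x^{j-1}$ and $v^j=y^j-y^{j-1}$, with $u^0=v^0=0$. The optimality of $z^j$ and the stopping test of Algorithm I give

$$z^j_ly^j_l=\tau_j,\qquad z^j=x^j+v^j/\Lambda,\qquad y^j=Wx^j+c^j+\sigma u^j-g^j,\qquad\|g^j\|^2\le\tau_j.\tag{5.3}$$

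Here $g^j$ is the gradient at which the last call stopped. For $j=0$, (5.3) holds with $g^0=0$. Define
$$E_j=\sigma\|u^j\|^2+\|v^j\|^2/\Lambda,\qquad\Delta_{j+1}=\tau_{j+1}\sum_l\frac{(\varrho_l-1)^2}{\varrho_l},\qquad\varrho_l=\frac{z_l^{j+1}}{z_l^j}.$$
The quantity $\Delta_j$ measures the relative movement of the variables. A single $\Delta_j$ can be large, but the next lemma shows that their average is small.

**LEMMA 5.2** We have $E_j\le120n\gamma\tau_j$, $\Delta_j=O(n\tau_j)$ and $\sum_{j=1}^J\Delta_j/\tau_j\le15\rho J$.

*Proof.* Write $u,v,\tau,\Delta$ for the quantities with index $j+1$. With $\chi=(\varrho-1)^2/\varrho$ we have $|\varrho-1|\le\chi+\sqrt\chi$, and hence $h|\varrho-1|\le\chi/2+h^2$. Therefore

$$(\tau-\tau_j)\sum_l(\varrho_l-1)\le\tfrac12\Delta+nh^2\tau.\tag{5.4}$$

The first equation in (5.3) now gives

$$(z^{j+1}-z^j)^Tv=-\Delta+(\tau-\tau_j)\sum_l(\varrho_l-1)\le-\tfrac12\Delta+nh^2\tau.\tag{5.5}$$

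Taking differences in the other two equations, we obtain
$$z^{j+1}-z^j=u+(v-v^j)/\Lambda,\qquad v=Wu+\sigma(u-u^j)+w,$$
where $w=c^{j+1}-c^j-g^{j+1}+g^j$. Since $nh^2=\rho/64$, we have $\|w\|^2\le7\rho\tau$. Substitute these expressions into (5.5) and use $2u^Tw\ge-u^TWu-\|w\|^2$. This yields

$$E_{j+1}+\mathcal D+\Delta\le E_j+2nh^2\tau+\|w\|^2,\qquad\mathcal D=u^TWu+\sigma\|u-u^j\|^2.\tag{5.6}$$

On the other hand, $I\preceq W\preceq\kappa I$ and $1\le\sigma\le\Lambda$ imply
$$E_{j+1}\le\frac{u^TWu}{\gamma}+\frac3\Lambda\bigl(\kappa\,u^TWu+\sigma^2\|u-u^j\|^2+\|w\|^2\bigr)\le\frac{4\mathcal D}\gamma+3\|w\|^2.$$
Thus $\mathcal D\ge2hE_{j+1}-\|w\|^2$. Inserting this into (5.6) and using $\tau_j\le(1+h)\tau_{j+1}$, we find
$$(1+2h)\frac{E_{j+1}}{\tau_{j+1}}+\frac{\Delta_{j+1}}{\tau_{j+1}}\le(1+h)\frac{E_j}{\tau_j}+15\rho.$$
Since $E_0=0$, induction gives $E_j/\tau_j\le15\rho/h=120n\gamma$. The same inequality then bounds each $\Delta_{j+1}$. Summing it over $j$ proves the last claim. $\square$

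The gradual removal of $\mathcal R$ in Step 1 makes the cost of an iteration depend on $\Delta_{j+1}$ rather than on $E_j$, for which we have only a much weaker bound.

**LEMMA 5.3** Iteration $j$ of Algorithm II makes $O\bigl((\rho+\Delta_{j+1}/\tau_{j+1})\log^3\kappa\bigr)$ queries.

*Proof.* We keep the notation of the previous proof. There are $O(\log\kappa)$ calls to Algorithm I. By Theorem 4.4, it suffices to show that each has $m=O(1+\Delta/\tau)$.

Both $\phi_\lambda$ and $V(\lambda)=\min\phi_\lambda$ are nondecreasing in $\lambda$. We also have $\Phi(x^{j+1},z^{j+1})\le V(0)+\tau$ and $\mathcal R(z^{j+1})\le\Delta$. Hence
$$V(\lambda)\le V(0)+\tau+\lambda\Delta.$$
Suppose that a call with parameter $\lambda'$ follows one with parameter $\lambda\le2\lambda'+1$. Its starting point $x$ satisfies
$$\phi_{\lambda'}(x)\le\phi_\lambda(x)\le V(\lambda)+(1+\lambda)\tau\le V(\lambda')+(2+\lambda)\tau+\lambda\Delta.$$
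Dividing the excess by $(1+\lambda')\tau$ gives $m\le3+2\Delta/\tau$.

For the first call, $\phi_\lambda(x^j)\le\Phi(x^j,z^j)$. We apply the gradient inequality for $\Phi$ at $(x^j,z^j)$ and use (5.3) to obtain
$$\Phi(x^j,z^j)-\Phi(x^{j+1},z^{j+1})\le\bigl(\sigma u^j-c^{j+1}+c^j-g^j\bigr)^Tu-\frac{(v^j)^T(v-v^j)}\Lambda+(\tau-\tau_j)\sum_l(\varrho_l-1).$$
By Lemma 5.2, (5.2) and (5.4), the right-hand side is $O(n\tau)$. Since $\omega\ge n\tau$ in this call, we have $m=O(1)$. $\square$

We are ready to prove the main theorem.

**THEOREM 5.4** In the deterministic model of Section 2, for all $n\ge2$, $\kappa\ge36$, $q\ge1$ and $0<\epsilon\le1/2$,

$$c_0\,q^{-2}\,\nu_q\ \le\ N_q\ \le\ C\,\nu_q\,\log^3\kappa\,\log(\kappa/\epsilon),\qquad\nu_q=\min\Bigl\{n,\ \sqrt\kappa,\ \sqrt n\,\Bigl(\frac\kappa n\Bigr)^{\frac1{4q-2}}\Bigr\}.$$

*Proof.* The lower bound is Theorem 3.5(ii). For $\kappa\le n$ and for $\kappa\ge n^{2q}$, the upper bound follows from (2.3).

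In the remaining range we use Algorithm II. By Lemmas 5.2 and 5.3, it makes $O(\rho J\log^3\kappa)$ queries, including the initial product $W\mathbf 1$. By (5.2) and $\nu_q=\rho/\gamma$, this is the stated bound.

It remains to verify (2.2). Put
$$\delta=x^J-x_*,\qquad a=v^J/\Lambda,\qquad b=c^J-\bar c+\sigma u^J-g^J.$$
Both $\kappa\|a\|^2$ and $\sigma^2\|u^J\|^2$ are at most $E_J/\gamma$. Lemma 5.2 and (5.2) therefore give $\kappa\|a\|^2+\|b\|^2=O(n\tau_J)$.

The vectors $x_*$ and $y_*=Wx_*+\bar c$ are non-negative and complementary. Hence, by (5.3),
$$(\delta+a)^T(W\delta+b)=(z^J-x_*)^T(y^J-y_*)\le n\tau_J.$$
It follows that
$$\delta^TW\delta\le n\tau_J+(\delta^TW\delta)^{1/2}\bigl(\|b\|+\sqrt\kappa\,\|a\|\bigr)+\|a\|\,\|b\|,$$
and so $\|\delta\|^2\le\delta^TW\delta=O(n\tau_J)$.

Finally, $\hat x$ minimizes $f(x^J)+\nabla f(x^J)^T(x-x^J)+\frac\kappa2\|x-x^J\|^2$ over $x\ge0$, and this function majorizes $f$. Evaluating it at $x_*$ and using convexity, we get
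$$f(\hat x)-f(x_*)\le\tfrac\kappa2\|\delta\|^2=O(\kappa n\tau_J).$$
For $C_1$ large enough this is at most $\epsilon/(2\kappa)$, and (5.1) gives (2.2). $\square$

## 6. Final remarks

For deterministic methods on problem (1.1), the worst-case benefit of an equality constrained phase depends on its regularization. Without regularization, it improves the bound $\min\{n,\sqrt\kappa\}$ of first-order methods by at most logarithmic factors. With primal and dual regularization, it lowers that bound to $n^{1/3}\kappa^{1/6}$ for $n\le\kappa\le n^4$, and no method that uses such solves can do essentially better.

The results also show how many distinct weights are needed to match an interior point method. By Theorem 5.4, $q=\lceil\log\kappa\rceil$ values suffice for $\sqrt n$ solves, up to logarithmic factors. At $\kappa=n^2$, the same performance requires $q=\Omega(\log n/\log\log n)$.

The model has limitations. It excludes methods that inspect the entries of $W$ directly, and it counts each right-hand side as a separate solve even if a factorization is reused. The side computations in Algorithm II are explicit convex problems, but we have assumed that they are solved exactly, and we make no claim about running time or practical performance.

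Two questions remain open. The first is whether the lower bounds hold for randomized methods. The second concerns the variant mentioned by Morales *et al.* (2012), in which a multiple of the identity is added to $W$ while the working set is imposed exactly. The lower bound for $q=2$ applies to this variant, but the method that attains it uses two finite diagonal values.
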